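# A Short Proof of Strong Tractability for Contraction Fixed Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rust, Traub and Woźniakowski showed that the value of the fixed point of a quasilinear contraction in $d$ variables can be approximated to within $\varepsilon$, in the worst case, from $O(\varepsilon^{-1-\delta})$ function values. The bound is independent of $d$ when the data lie in a suitably weighted Sobolev space. We give a short, self-contained proof of their theorem with a slightly smaller cost bound. One explicit sparse grid, obtained from binary expansions, is used at every step of the iteration. One inequality, in a suitable norm, then gives both stability and convergence. A separate argument extends the theorem from one transition density to several, under weaker assumptions.

## 1 Introduction

Value functions in dynamic programming and asset pricing solve equations $V=\Gamma(V)$ in which $\Gamma$ is built from conditional expectations over a $d$-dimensional state space. For Lipschitz data, deterministic algorithms need a number of evaluations that is exponential in $d$, as shown by Chow and Tsitsiklis [4]. Rust [13] avoided this by randomization. Rust, Traub and Woźniakowski [14] avoided it deterministically, by taking data from a weighted Sobolev space. Their main result, Theorem 6 of [14], gives strong tractability with the optimal exponent 1. We restate it in Section 2.

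The proof in [14], the only one known to us, has three parts:

(a) a perturbation analysis of successive approximations, with a different quadrature at each step;

(b) a bound on the Sobolev norms of all the iterates, derived from separate estimates for their partial derivatives;

(c) the error and cost bounds for weighted tensor product (WTP) algorithms, which are quoted from Wasilkowski and Woźniakowski [17].

We replace (a) and (b) by the single inequality (13). The idea is to measure the error by the larger of its sup norm and a fixed multiple of its Sobolev norm. The quadrature error at each step is then a small fraction of the current error plus a term of order $\varepsilon$, so no advance bound on the iterates is needed. In place of (c) we prove the required approximation bound directly, from the Cauchy–Schwarz inequality and a geometric series. No result of [14] or [17] is used.

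The ingredients have precedents. Sparse grids are due to Smolyak [15], and their weighted form to [17]. Selecting terms by their ratio of error to cost is a known technique, see Bungartz and Griebel [3] and, for the summability argument, Nobile, Tamellini and Tempone [12]. Pairing a weak norm with a strong one is classical for Markov operators [7]. So is the use of a smoothing kernel to stabilize an approximate integral equation [1].

Theorem 6 of [14] is derived under the standing assumption that all conditional expectations have the same transition density, although its wording does not repeat this. To cover the wider reading, we also prove the cost bound for distinct densities. That argument uses different, nonconstructive quadratures, and the proof of the original theorem does not depend on it.

Section 2 defines the problem. Section 3 presents the iteration and the sparse grid. Section 4 completes the proof, including the lower bound. Section 5 treats distinct densities.

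## 2 The Quasilinear Contraction Problem

Let $S=[0,1]^d$. We write $\|\cdot\|$ for the sup norm and $\|\cdot\|_2$ for the $L_2$ norm. Let $u_1,\dots,u_m$ be continuous on $S$, and let $p_1,\dots,p_m$ be Markov transition densities whose operators
$$E_kg(s)=\int_S g(t)\,p_k(t|s)\,dt$$
preserve continuity.

**Definition 1:** Let $\beta\in(0,1)$. Let $f:\mathbb R^m\to\mathbb R$ be nondecreasing in each argument, with $f(x_1+c,\dots,x_m+c)=f(x)+c$ for all real $c$. The associated *quasilinear mapping* is
$$\Gamma(V)=f(u_1+\beta E_1V,\dots,u_m+\beta E_mV).$$

The two properties of $f$ give
$$|f(x)-f(y)|\le\max_k|x_k-y_k|. \tag{1}$$
Hence $\Gamma$ is a contraction on $C(S)$, with a unique fixed point $V^*$.

Fix weights $\gamma_{d,j}\ge0$, and put $\gamma_v=\prod_{j\in v}\gamma_{d,j}$ for $v\subset\{1,\dots,d\}$. Their *sum-exponent* is
$$p_\gamma=\inf\Big\{q>0:\ \sup_d\sum_{j=1}^d\gamma_{d,j}^{\,q}<\infty\Big\}.$$

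**Definition 2:** The *weighted Sobolev space* $F_d$ consists of the functions
$$g(x)=\sum_v\int_{\prod_{j\in v}[0,x_j)}g_v(y)\,dy\qquad\text{with}\qquad\|g\|_F^2=\sum_v\gamma_v^{-1}\|g_v\|_2^2<\infty. \tag{2}$$
Here $g_v\in L_2([0,1]^v)$ is the mixed first derivative of $g$ in the variables $v$, with the other variables set to zero. The term $v=\emptyset$ is the constant $g(0)$. If $\gamma_v=0$ we require $g_v=0$ and omit the term.

The *quasilinear contraction problem* asks, for a given $s\in S$, for an *$\varepsilon$-approximation*: a number within $\varepsilon R$ of $V^*(s)$, where
$$R=\max(\|V^*\|,\|V^*\|_F).$$
As in [14], this criterion presupposes $V^*\in F_d$. The *conditional expectation problem* asks for quadratures $\hat E_k$ with $\|E_kg-\hat E_kg\|\le\varepsilon\|g\|_F$ for all $g\in F_d$. It suffices to consider $\varepsilon\le1/2$.

We use the cost model of [14]. Evaluating $u_k$ costs $c(u)$, evaluating $f$ costs $c(f)$, and an arithmetic operation costs 1. Quadrature nodes and coefficients are precomputed. A problem is *strongly tractable* if the numbers of evaluations and operations are bounded by a polynomial in $\varepsilon^{-1}$ that does not depend on $d$. Its *strong exponent* is the infimum of the possible exponents of $\varepsilon^{-1}$ in the number of evaluations. Factors in the $O$ notation depend only on $\beta$, $\delta$ and the fixed weights.

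The assumptions of [14] are that, for some $L\ge1$ and all $k$ and $s$,
$$\|p_k(\cdot|s)\|_2\le L, \tag{3}$$
$$\int_S\|p_k(t|\cdot)\|_F^2\,dt\le L^2,\qquad \varphi:=f(u_1,\dots,u_m)\in F_d. \tag{4}$$
Their Theorem 6 states that both problems then have strong exponent 1 if $p_\gamma\le1/4$. It also states that, for every $\delta>0$, successive approximation with WTP quadratures gives an $\varepsilon$-approximation at cost
$$O\big(c(u)\,mN_0+c(f)\,mN_0\ln\varepsilon^{-1}+mN_0^2\big),\qquad N_0=\big(L^2\varepsilon^{-1}\ln\varepsilon^{-1}\big)^{1+\delta}. \tag{5}$$

## 3 Algorithms

Take quadratures $\hat E_kg(s)=\sum_{t\in T}a_{k,t}(s)g(t)$ on one set $T$ of $N$ nodes, and iterate:
$$V_0=0,\qquad V_{i+1}=f(u_1+\beta\hat E_1V_i,\dots,u_m+\beta\hat E_mV_i). \tag{6}$$
This is algorithm (29) of [14] with the quadratures held fixed. Put $\theta=(1-\beta)/3$. We shall find numbers $e_i\ge\|V_i-V^*\|$ such that
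$$e_0\le R,\qquad e_{i+1}\le(\beta+\theta)e_i+\theta\varepsilon R. \tag{7}$$
Since $1-\beta-\theta=2\theta$, this gives $e_i\le(\beta+\theta)^iR+\varepsilon R/2$. Thus $V_i(s)$ is an $\varepsilon$-approximation after $O(\ln\varepsilon^{-1})$ steps. The iterates are needed only on $T\cup\{s\}$, so the cost is
$$O\big(c(u)\,mN+c(f)\,N\ln\varepsilon^{-1}+mN^2\ln\varepsilon^{-1}\big). \tag{8}$$
This is within (5) whenever $N=O\big((L^2/\varepsilon)^{1+\delta}\big)$.

We now construct the nodes. For $x\in[0,1]$, let $x^{(l)}$ be $x$ truncated to $l$ binary digits, where $1=0.11\ldots$. The intervals $[x^{(l-1)},x^{(l)})$, $l\ge1$, partition $[0,x)$, and the $l$th has length $0$ or $2^{-l}$. For $\ell\in\mathbb N_0^d$, write $|\ell|=\sum_j\ell_j$ and $v=v(\ell)=\{j:\ell_j>0\}$, and define
$$B_\ell(x)=\prod_{j\in v}\big[x_j^{(\ell_j-1)},x_j^{(\ell_j)}\big),\qquad\Delta_\ell g(x)=\int_{B_\ell(x)}g_v(y)\,dy.$$
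Splitting the integrals in (2) gives $g=\sum_\ell\Delta_\ell g$ pointwise.

The number $\Delta_\ell g(x)$ is the alternating sum of the values of $g$ at the corners of $B_\ell(x)$, with the variables outside $v$ set to zero. So $\Delta_\ell g$ is a step function that depends linearly on the values of $g$ on the grid $\prod_j\{0,2^{-\ell_j},\dots,1-2^{-\ell_j}\}$. This grid has $2^{|\ell|}$ points.

The box $B_\ell(x)$ has volume at most $2^{-|\ell|}$. A given $y$ lies in $B_\ell(x)$ only for $x$ in a set of volume at most $2^{-|\ell|}$, since $y$ then determines $x_j^{(\ell_j)}$ for every $j\in v$. By Cauchy–Schwarz and Fubini,
$$\|\Delta_\ell g\|_2^2\le2^{-|\ell|}\int_S\int_{B_\ell(x)}g_v(y)^2\,dy\,dx\le4^{-|\ell|}\gamma_v\|g\|_F^2. \tag{9}$$

Fix $r>1$ and put
$$q=\frac r{2r+2},\qquad\alpha=\frac{r-1}{r+1},\qquad\rho_\ell=\gamma_{v(\ell)}^{\,q}\,2^{-\alpha|\ell|}.$$
These exponents are chosen so that (9) reads
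$$\|\Delta_\ell g\|_2\le\rho_\ell\,\big(\rho_\ell2^{-|\ell|}\big)^{1/r}\|g\|_F. \tag{10}$$
Since $q>1/4$, the assumption $p_\gamma\le1/4$ gives
$$Z:=\sup_d\sum_{\ell\in\mathbb N_0^d}\rho_\ell=\sup_d\prod_{j=1}^d\Big(1+\frac{\gamma_{d,j}^{\,q}}{2^\alpha-1}\Big)<\infty.$$
For real $n\ge1$ define
$$A_ng=\sum_{\ell:\ 2^{|\ell|}\le n\rho_\ell}\Delta_\ell g.$$
This is an algorithm of WTP form, that is, a sum of tensor products of univariate differences over an index set determined by the weights. A retained term uses at most $n\rho_\ell$ points. By (10), an omitted term has $L_2$ norm at most $n^{-1/r}\rho_\ell\|g\|_F$. Summing each bound over $\ell$ proves the following theorem.

**Theorem 1** *Let $p_\gamma\le1/4$ and $r>1$. For every $d$, the linear algorithm $A_n$ uses at most $Zn$ function values, and*
$$\|g-A_ng\|_2\le Zn^{-1/r}\|g\|_F\qquad\text{for all }g\in F_d.$$

## 4 The Case of One Transition Density

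Assume (3), (4) and $p_\gamma\le1/4$. As in [14], let $p_k=p$ and $E_k=E$ for all $k$. Take $r=1+\delta$ and $n=\big(ZL^2/(\theta\varepsilon)\big)^r$. By Theorem 1, $A_n$ uses $N=O\big((L^2/\varepsilon)^{1+\delta}\big)$ nodes, and
$$\|g-A_ng\|_2\le\theta\varepsilon L^{-2}\|g\|_F. \tag{11}$$
We use the quadrature $\hat E=EA_n$, as in formula (55) of [14]. Its coefficients are signed sums of transition probabilities of dyadic boxes. The translation property of $f$ turns the fixed point equation and (6) into
$$V^*=\varphi+\beta EV^*,\qquad V_{i+1}=\varphi+\beta EA_nV_i.$$

Let $g$ be bounded and measurable. Then $\|Eg\|\le\|g\|$, and $\|Eg\|\le L\|g\|_2$ by (3). By (4), the integral $Eg=\int_Sg(t)p(t|\cdot)\,dt$ converges in the separable Hilbert space $F_d$, and
$$\|Eg\|_F\le\int_S|g(t)|\,\|p(t|\cdot)\|_F\,dt\le L\|g\|_2.$$
In particular, $V^*$ and all $V_i$ belong to $F_d$. Introduce the norm
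$$\|g\|_*=\max\big(\|g\|,\ \|g\|_F/L\big).$$
Since $\|g\|_2\le\|g\|$ and $L\ge1$, the three estimates for $E$ combine into
$$\|Eg\|_*\le\min\big(\|g\|,\ L\|g\|_2\big). \tag{12}$$

Let $e_i=\|V_i-V^*\|_*$. Then $e_0\le R$ and $\|V_i\|_F/L\le e_i+R$. In the identity
$$V_{i+1}-V^*=\beta E(V_i-V^*)+\beta E(A_nV_i-V_i),$$
apply the first bound of (12) to the first term, and the second bound to the second term. With (11) we obtain
$$e_{i+1}\ \le\ \beta e_i+\theta\varepsilon\,\|V_i\|_F/L\ \le\ \beta e_i+\theta\varepsilon\,(e_i+R). \tag{13}$$
This implies (7), and therefore the cost bound (8). By (11) and (12), we also have $\|Eg-\hat Eg\|\le\varepsilon\|g\|_F$, so $\hat E$ solves the conditional expectation problem.

It remains to show that the exponent 1 cannot be lowered. We exclude the trivial case in which all weights vanish, and fix $d,j$ with $\gamma_{d,j}>0$. Take $p\equiv1$ and $u_k=g-f(0)$ for all $k$, with $g\in F_d$. These data satisfy (3) and (4), and
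$$\varphi=g,\qquad V^*=g+\frac\beta{1-\beta}\int_Sg.$$
For $g=0$, a deterministic algorithm must return 0. Suppose it does so after sampling at $N$ points, chosen adaptively or not. Their $j$th coordinates divide $[0,1]$ into at most $N+1$ intervals, of lengths $h_i$. Let $g(x)$ be the distance from $x_j$ to the nearest endpoint of these intervals. Then
$$0\le g\le1,\qquad\|g\|_F=\gamma_{d,j}^{-1/2},\qquad\int_Sg=\frac14\sum_ih_i^2\ge\frac1{4(N+1)}.$$
This $g$ vanishes at the sample points, so the algorithm again returns 0. Its error is at least $\beta/(4(N+1))$, while $R$ is bounded independently of $N$. Hence $N+1\ge c/\varepsilon$ for some $c>0$. The same $g$ gives the lower bound for conditional expectations.

We have proved Theorem 6 of [14], in the following form.

**Theorem 2** *Let $p_\gamma\le1/4$, with weights not all zero. For data with one transition density satisfying (3) and (4), the conditional expectation and quasilinear contraction problems are strongly tractable, and both have strong exponent 1. For every $\delta>0$, iteration (6) with $\hat E=EA_n$ gives an $\varepsilon$-approximation at cost (8), where $N=O\big((L^2/\varepsilon)^{1+\delta}\big)$. In particular, the cost satisfies (5).*

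The conditional reductions in Theorems 3 and 5 of [14] can also be read off from (7), in any normed space $F_d$ of continuous functions. Suppose that the iterates satisfy $\|V_i\|_F\le M\|V^*\|_F$ and that $\|E_kg-\hat E_kg\|\le\theta\varepsilon M^{-1}\|g\|_F$. Then (1) gives
$$\|V_{i+1}-V^*\|\le\beta\|V_i-V^*\|+\theta\varepsilon R.$$
Under (3), the quadratures $E_kA$ have this accuracy whenever $A$ has $L_2$ error at most $\theta\varepsilon(ML)^{-1}\|g\|_F$.

## 5 Distinct Transition Densities

We now allow the $p_k$ to differ, and assume only (3), $V^*\in F_d$ and $p_\gamma\le1/2$. The iterates need no longer be smooth. We therefore look for quadratures satisfying, for all $k$, $s$ and $g\in F_d$,
$$\sum_{t\in T}|a_{k,t}(s)|\le1+\theta,\qquad|E_kg(s)-\hat E_kg(s)|\le\theta\varepsilon\|g\|_F. \tag{14}$$
For such quadratures, (1) gives
$$\|V_{i+1}-V^*\|\le\beta\max_k\big\|\hat E_k(V_i-V^*)+(\hat E_k-E_k)V^*\big\|\le(\beta+\theta)\|V_i-V^*\|+\theta\varepsilon R,$$
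which is (7). This use of small coefficient sums is familiar in approximate dynamic programming, see Gordon [5] and Zanette et al. [18].

We obtain (14) by duality from a sampling inequality, following an idea of Mhaskar, Narcowich and Ward [10]. Positive quadratures on random nodes, for a single measure, have recently been studied by Hayakawa [6] and by Neumayer, Schäfer and Ullrich [11]. Here one node set must serve all the densities $p_k(\cdot|s)$. The sampling inequality is a margin bound of the kind used in learning theory. Its proof combines the double sample of Vapnik and Chervonenkis [16] with the perceptron covering argument of Zhang [19].

Write $\|g\|_T=\max_{t\in T}|g(t)|$ and $D_T(g)=\big\|(|g|-\|g\|_T)_+\big\|_2$.

**Theorem 3** *Let $H$ be a Hilbert space of continuous functions on $S$ with $\|g\|\le\|g\|_H$. For every $N\ge2$ there is a set $T$ of at most $N$ points such that*
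$$D_T(g)\le C\,N^{-1/2}\ln N\ \|g\|_H\qquad\text{for all }g\in H,$$
*where $C$ is an absolute constant.*

**Proof:** Let $T$ and $T'$ be independent samples, each of $N$ independent uniform points. Fix $\tau\in\{1,\frac12,\frac14,\dots\}$, and put $\nu=\lceil2\tau^{-2}\log_2(4N+1)\rceil\ge4$. Call $T$ *bad* if, for some $g$ in the unit ball of $H$, the set $\{|g|>\|g\|_T+2\tau\}$ has volume greater than $2\nu/N$. Let $\mathcal E$ be the event that, for some $g$ in the unit ball, this set contains at least $\nu$ points of $T'$. Both events are open, hence measurable. Chebyshev's inequality for the binomial distribution gives $\Pr(T\text{ bad})\le2\Pr(\mathcal E)$.

Let $K_x\in H$ represent evaluation at $x$, so that $\|K_x\|_H\le1$. Given $g$ in the unit ball, start from $h=0$. While $|g(x)-h(x)|>\tau$ at some $x\in T\cup T'$, add $\pm\tau K_x$ to $h$, with the sign of $g(x)-h(x)$. Each step lowers $\|g-h\|_H^2$ by at least $\tau^2$. Thus $g$ is within $\tau$, on $T\cup T'$, of one of at most $(4N+1)^{\tau^{-2}}$ functions $h$. The list of these functions depends only on $T\cup T'$.

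On $\mathcal E$, some $h$ in the list has $|h|>\|h\|_T$ at $\nu$ points of $T'$. So the $\nu$ sample points with the largest values of $|h|$ all belong to $T'$. Given $T\cup T'$, the division into two halves is uniform, and for each $h$ this has probability at most $2^{-\nu}$. Therefore
$$\Pr(T\text{ bad})\le2(4N+1)^{-\tau^{-2}}.$$

The sum of these bounds over $\tau$ is less than 1, so some $T$ is bad for no $\tau$. For this $T$, $\|g\|_H\le1$ and $0<y\le1$, choose $\tau\in(y/4,y/2]$. It follows that $\{|g|>\|g\|_T+y\}$ has volume at most $C'\ln N/(Ny^2)$, with $C'$ absolute. Hence
$$D_T(g)^2\le\frac1N+\int_{N^{-1/2}}^12y\,\frac{C'\ln N}{Ny^2}\,dy=\frac{1+C'\ln^2N}{N}.\qquad\square$$

We apply Theorem 3 to a regularized norm, as is done in kernel quadrature [2]. Fix $1<r<\min(2,1+\delta)$. We claim that there is $\kappa=O(\varepsilon^{-r})$ such that
$$\|g\|^2\le\|g\|_H^2:=\kappa\big(\|g\|_2^2+\varepsilon^2\|g\|_F^2\big)\qquad\text{for all }g\in F_d. \tag{15}$$

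Variables with zero weight may be discarded. First let $d=1$, with weight $\gamma$. Let $\hat g_l$ be the coefficients of $g$ in the orthonormal basis $\psi_0=1$, $\psi_l(x)=\sqrt2\cos\pi lx$. Integration by parts gives
$$|\hat g_0|\le|g(0)|+\|g'\|_2/\sqrt3,\qquad\sum_{l\ge1}\pi^2l^2\hat g_l^2\le\|g'\|_2^2.$$
With $\mu_0=1+\gamma$ and $\mu_l=\gamma/l^2$, it follows that
$$\sum_{l\ge0}\frac{\hat g_l^2}{\mu_l}\le g(0)^2+\Big(\frac13+\frac1{\pi^2}\Big)\frac{\|g'\|_2^2}\gamma\le\|g\|_F^2.$$
The space $F_d$ is the Hilbert tensor product of the univariate spaces, and a tensor product of operators of norm at most 1 has norm at most 1. So $\sum_\ell\hat g_\ell^2/\mu_\ell\le\|g\|_F^2$ for every $d$, where $\psi_\ell$ and $\mu_\ell$ are the products of the univariate quantities. Cauchy–Schwarz, applied to $\sum_\ell|\hat g_\ell|\,\|\psi_\ell\|$, now gives (15) with
$$\kappa=\sum_\ell\frac{\|\psi_\ell\|^2}{1+\varepsilon^2/\mu_\ell}\le\varepsilon^{-r}\prod_{j=1}^d\Big((1+\gamma_{d,j})^{r/2}+2\zeta(r)\gamma_{d,j}^{r/2}\Big)=O(\varepsilon^{-r}).$$
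Here $\zeta(r)=\sum_{l\ge1}l^{-r}$, and we used $1+y\ge y^{r/2}$ and $r/2>p_\gamma$.

Let $N\ge2$ be the least integer with $C\sqrt{\kappa/N}\,\ln N\le\theta/(2L)$. Since $r<1+\delta$, we have $N=O\big((L^2/\varepsilon)^{1+\delta}\big)$. Theorem 3 provides a set $T$ for which
$$D_T(g)\le\frac\theta{2L}\big(\|g\|_2+\varepsilon\|g\|_F\big)\le\frac\theta{2L}\big(\|g\|_T+D_T(g)+\varepsilon\|g\|_F\big).$$
Thus $L\,D_T(g)\le\theta(\|g\|_T+\varepsilon\|g\|_F)$. By (3),
$$|E_kg(s)|\le\|g\|_T+L\,D_T(g)\le(1+\theta)\|g\|_T+\theta\varepsilon\|g\|_F. \tag{16}$$

Equip $\mathbb R^T\times F_d$ with the norm $(z,g)\mapsto(1+\theta)\max_t|z_t|+\theta\varepsilon\|g\|_F$. By (16), the functional $(g|_T,g)\mapsto E_kg(s)$ has norm at most 1 on its domain. The Hahn–Banach theorem extends it to the whole product with the same norm. Therefore
$$E_kg(s)=\sum_{t\in T}a_{k,t}(s)g(t)+\lambda_{k,s}(g),$$
where $\sum_t|a_{k,t}(s)|\le1+\theta$ and $|\lambda_{k,s}(g)|\le\theta\varepsilon\|g\|_F$. This is (14). The lower bound of Section 4 still applies, and we arrive at the last theorem.

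**Theorem 4** *Let $p_\gamma\le1/2$, with weights not all zero. For arbitrary transition densities satisfying (3), and data with $V^*\in F_d$, the conditional expectation and quasilinear contraction problems are strongly tractable, and both have strong exponent 1. For every $\delta>0$ there are quadratures for which (6) gives an $\varepsilon$-approximation at cost (8), where $N=O\big((L^2/\varepsilon)^{1+\delta}\big)$. In particular, the cost satisfies (5). The nodes do not depend on $m$, $f$, $u_k$ or $p_k$, and the coefficients do not depend on $f$ or $u_k$.*

The algorithm of Theorem 4 is deterministic, but its nodes, unlike those of Theorem 2, are only shown to exist. For $L_2$ approximation alone, the power of random nodes under such square summability conditions is known from the work of Krieg and Ullrich [8, 9].
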